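# The Price of Density Constraints: Minimax Rates for Density Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Density constrained reinforcement learning (DCRL) seeks the best policy whose state density lies between two given bounds at every state. Qin, Chen and Fan (2021) introduced the problem and left open whether the bounds can be enforced during training. We show that they can, and we determine the cost. We consider MDPs with $d$-dimensional states, $D$-dimensional state-action pairs and a $\beta$-Hölder transition density, for any $\beta>0$. Given a baseline policy with slack $\zeta$, our algorithm satisfies the bounds at every state in all $T$ episodes with high probability, and has regret $\tilde O(T^{1-\beta/(2\beta+D+d)}/\zeta)$. This is optimal up to logarithms, even with a simulator, known rewards and a constant cap. In the same MDPs, any number of value constraints with bounded costs can be enforced with the smaller exponent $1-\beta/(2\beta+D)$. We find the minimax rate at every spatial resolution between these two cases. When violations are allowed and charged in $L^p$, one algorithm is near-optimal for all $p$ at once, and the rate has a phase transition at $p=2+D/\beta$.

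## 1 Introduction

Constrained reinforcement learning (Altman, 1999; Achiam et al., 2017) maximizes reward subject to limits on risk or resources. The limits are usually bounds on the expected totals of some costs. For constraints of this kind, existing theory is encouraging. A strictly feasible baseline lets the learner respect them in every episode, and regret grows with the number of episodes at the same rate as without constraints.

Qin et al. (2021) proposed constraining the *state density* instead. In a fleet of electric vehicles, for example, one can cap the concentration of vehicles at each location. They gave a primal-dual algorithm that alternates between reward shaping and kernel density estimation. Their analysis assumes that each policy update has bounded error and does not count samples. Their algorithm can violate the constraints while it learns, and they name the removal of these violations as future work. They also argue that density constraints are beyond the reach of value-based methods, since there is one constraint for each state.

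This leaves two questions. Can density constraints be enforced throughout training in a continuous state space? Are they really harder than value constraints? For smooth stochastic dynamics we answer yes to both. Table 1 gives the rates.

| Requirement | Minimax loss per episode |
|---|---|
| Value constraints with bounded costs, never violated | $\zeta^{-1}T^{-\beta/(2\beta+D)}$ |
| Density averaged over regions of volume $v\ge T^{-d/(2\beta+D+d)}$, never violated | $\zeta^{-1}(Tv)^{-\beta/(2\beta+D)}$ |
| Pointwise density, never violated | $\zeta^{-1}T^{-\beta/(2\beta+D+d)}$ |
| Pointwise density, violation charged in $L^p$, $p\le 2+D/\beta$ | $T^{-\beta/(2\beta+D)}$ |
| Pointwise density, violation charged in $L^p$, $p> 2+D/\beta$ | $T^{-(\beta+d/p)/(2\beta+D+d)}$ |

*Table 1. Rates up to logarithms, truncated at a constant. The loss is regret in the first three rows, and regret plus violation in the last two.*

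The exponent in the third row is that of estimating the whole transition density, a function of $D+d$ variables. With three-dimensional states, finitely many actions and Lipschitz dynamics, a feasible $\epsilon$-optimal policy takes about $\epsilon^{-5}$ episodes under value constraints and $\epsilon^{-8}$ under a density cap.

**The contributions are as follows.** 1) We give an algorithm that enforces density constraints in every episode, using stationary policies and one linear program per episode (Theorem 1). 2) Without a baseline or strict feasibility, the same construction controls the violation at all resolutions and in all $L^p$ norms simultaneously (Theorem 2). 3) We prove lower bounds that match in $T$, $\zeta$, $v$ and $p$ up to logarithms (Theorem 3).

## 2 Related Work

Work on learning under value constraints follows two main lines. The first studies sample complexity (Vaswani et al., 2022; Liu et al., 2026). L. Zhang et al. (2023) allow a continuum of bounded costs on a finite state space and obtain bounds that do not depend on the constraint set. The second line requires feasibility in every episode. Liu et al. (2021) and Bura et al. (2022) obtain $\sqrt T$ regret in finite MDPs, Kitamura et al. (2025) do so in linear MDPs, and Zuo and Stradi (2026) determine the dependence on the slack under adversarial losses. All of these results concern bounded costs, which cannot express the value of a density at a point. Without constraints, regret in smooth continuous MDPs is studied by Maran et al. (2024), who use local polynomials, and by Hu and Simchi-Levi (2026), who use boundedness of the state densities, a form of coverability (Xie et al., 2023). The exponent $\beta/(2\beta+D)$ is the usual one in nonparametric regression and bandits, and we do not claim it as new. Transition densities are estimated by Lacour (2007), and transition operators by Löffler and Picard (2021). Phase transitions in $p$ are classical for Besov classes (Donoho et al., 1996), but do not occur in the exponent for estimating a Hölder function. To our knowledge, no minimax rate for DCRL was previously known.

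We borrow several tools. The comparison with a baseline mixture in Theorem 1 is from Liu et al. (2021) and Bura et al. (2022). Ozdaglar et al. (2023) relax the flow equation by a statistical tolerance in offline RL. Residual constraints at many scales go back to Nemirovski (1985). Our regression uses elliptical potentials (Abbasi-Yadkori et al., 2011), uncertainty weighting (He et al., 2022) and data selection (W. Zhang et al., 2023). The lower bound uses the hidden-arm argument of Auer et al. (2002) on a grid of states, in the manner of Rigollet and Zeevi (2010).

## 3 Preliminaries

**Markov Decision Processes.** The state space is $S=[0,1]^d$ with $d\ge1$. The action space $A$ is either $[0,1]^m$ with $m\ge1$, or a finite set of at least three actions, in which case $m=0$. Put $X=S\times A$ and $D=d+m$. Playing $x=(s,a)$ produces a next state with density $P(x,\cdot)$ and a reward in $[0,1]$ with mean $r(x)$. The initial state has density $\phi$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Policies are stationary and may be randomized.

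**Density Functions.** For a measure $\mu$ on $X$, let $\rho_\mu$ be the density of its state marginal, and let $P^*\mu(s)=\int P(x,s)\,\mu(dx)$. Write $\rho\otimes\pi$ for the measure $\rho(s)\,ds\,\pi(da|s)$. A policy $\pi$ has discounted state density $\rho^\pi$, occupancy measure $\mu^\pi=\rho^\pi\otimes\pi$ of mass $H$, and return $J(\pi)=\langle\mu^\pi,r\rangle$. The flow equation

$$\rho^\pi=\phi+\gamma P^*\mu^\pi \tag{1}$$

defines $\rho^\pi$ at every point.

**Smoothness.** The Hölder ball $\Sigma(\beta,L)$ consists of functions whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. For finite $A$, this is required for each action separately.

**Assumption 1.** *The functions $P$, $r$ and $\phi$ lie in $\Sigma(\beta,L)$ on their domains, where $\beta>0$ and $L\ge2$. The learner knows $\beta,L,\gamma,\phi$, but not $P$ or $r$.*

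By (1), $\rho^\pi\in\Sigma(\beta,LH)$ for every $\pi$. In particular, $\rho^\pi\le LH$.

**Interaction.** In episode $t=1,\dots,T$, the learner chooses $\pi_t$ and runs it from $\phi$. After each transition the episode ends with probability $1-\gamma$. Thus $\rho^{\pi_t}$ is the expected density of visits during the episode. Our algorithm uses only the last transition $(x_t,R_t,s_t')$. Given the past, $x_t$ has law $\mu^{\pi_t}/H$.

Fix $T\ge3$ and $\delta\in(0,1)$, and put $\ell=\log(T/\delta)$. The letters $c$ and $C$ denote positive constants that depend only on $d,A,\beta,L,\gamma$.

## 4 Minimax Density Constrained Reinforcement Learning

We first place value constraints and density constraints on a common scale. We then construct a test of the flow equation at each point of that scale, and use these tests in an algorithm.

### 4.1 Problem Statement

For $v\in(0,1]$, let $\mathcal T_v$ be the set of functions $f$ on $S$ with $\|f\|_1\le1$ and $\|f\|_\infty\le1/v$. Let $\mathcal T_0=\{\pm\delta_s:s\in S\}$ be the signed point evaluations. A problem of *resolution* $v$ is

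$$J^\star=\sup_\pi J(\pi)\quad\text{s.t.}\quad\langle f,\rho^\pi\rangle\le\eta_f\ \text{ for all }f\in\mathcal W. \tag{2}$$

The family $\mathcal W\subset\mathcal T_v$ and the thresholds are known. The family may be infinite.

- Resolution $0$ is DCRL, with constraints $\rho_{\min}(s)\le\rho^\pi(s)\le\rho_{\max}(s)$. Absent or vacuous bounds are left out of $\mathcal W$.
- Resolution $1$ gives value constraints with state costs in $[-1,1]$.
- Resolution $v$ includes bounds on the average density over regions of volume at least $v$.

A *baseline with slack* $\zeta\in(0,1]$ is a policy $\pi_0$ with $\langle f,\rho^{\pi_0}\rangle\le\eta_f-\zeta$ for all $f\in\mathcal W$. When one is given, the learner knows $\pi_0$ and $\zeta$, but not $\rho^{\pi_0}$. Regret is $\mathrm{Reg}_T=\sum_t(J^\star-J(\pi_t))_+$.

All our rates are expressed through one function:

$$\varepsilon_T(v)=\big(T\max\{v,v_T\}\big)^{-\beta/(2\beta+D)},\qquad v_T=T^{-d/(2\beta+D+d)}. \tag{3}$$

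Note that $\varepsilon_T(0)=T^{-\beta/(2\beta+D+d)}$.

**Interpretation.** Only about $Tv$ transitions enter a region of volume $v$. From these, the learner must find out how the inflow depends on the $D$ coordinates of the source. Below volume $v_T$, smoothness lets it borrow information from nearby destinations.

### 4.2 Flow Residuals at Every Resolution

Define $\|e\|_{[v]}=\sup_{f\in\mathcal T_v}\langle f,e\rangle$. For $v>0$ this is the largest average of $|e|$ over a set of volume $v$. It is nonincreasing in $v$, from $\|e\|_{[0]}=\sup|e|$ to $\|e\|_{[1]}=\|e\|_1$.

**Lemma 1.** *Let $\rho\ge0$ be bounded, let $\pi$ be a policy, and put $e=\rho-\phi-\gamma P^*(\rho\otimes\pi)$. Then for every $v\in[0,1]$,*
$$\|\rho^\pi-\rho\|_{[v]}\le(1+LH)\,\|e\|_{[v]}.$$

All proofs are in Appendix A. By Lemma 1, it suffices to find a feasible $\rho$ with a small residual. We estimate the residual with a different bandwidth at each resolution. Finer resolutions use *wider* bandwidths, because fewer transitions are relevant to them.

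**Levels.** Let $N=\lceil\log_2(1/v_T)\rceil$. Put $v_j=2^{-j}$ for $0\le j<N$, and $v_N=v_T$. Write $\|\cdot\|_{(j)}=\|\cdot\|_{[v_j]}$ for $j<N$, and $\|\cdot\|_{(N)}=\|\cdot\|_{[0]}$. Let $h_j$ be the largest power of two not exceeding $(Tv_j)^{-1/(2\beta+D)}$, and let $\tau_j=h_j^\beta$. Then

$$h_j^{-D}\le CTv_j\tau_j^2,\qquad v_N\le Ch_N^d,\qquad h_j\ge\tfrac1{2T},\qquad \tfrac cT\le\tau_0\le\tau_j\le\varepsilon_T(v_j)\le1. \tag{4}$$

Let $j(v)$ be the least $j$ with $v_j\le v$, or $N$ if there is none. Then

$$\|\cdot\|_{[v]}\le\|\cdot\|_{(j(v))},\qquad\tau_{j(v)}\le C\varepsilon_T(v). \tag{5}$$

**Fine grid.** Let $h_*$ be the largest power of two with $h_*^{\min(\beta,1)}\le1/(2T)$. Partition $S$ and $X$ into *fine cells* of side $h_*$, treating finite actions separately. Let $[s]$ and $[x]$ denote the centers of the cells containing $s$ and $x$. A *step function* is constant on fine cells. A function in $\Sigma(\beta,LH)$ varies by at most $C/T$ on a fine cell.

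**Estimator.** Fix a level and drop its index. Partition $S$ into *state cells* of side $h$. A *block* is the product of a state cell with an action cube of side $h$, or with a single action if $A$ is finite.

Let $q$ be the number of monomials of degree less than $\beta$ in $D$ variables. The vector $\psi(x)$ has $q$ coordinates for each block, and all are zero except those of the block containing $x$. There it lists the monomials in $([x]-x_0)/h$, divided by $\sqrt q$, where $x_0$ is the lower corner of the block. Thus $\|\psi(x)\|\le1$. Define recursively

$$\Lambda_t=I+v\sum_{i<t}\omega_i\,\psi(x_i)\psi(x_i)^\top,\qquad b_t(x)=\frac{\psi(x)^\top\Lambda_t^{-1}\psi(x)}{\tau},$$

$$\omega_i=\mathbf 1\{b_i(x_i)>\tau\}\,\min\{1,\,1/b_i(x_i)\}.$$

The function $b_t$ measures uncertainty. The weights discard uninformative samples and damp those with high leverage.

Let $\Pi(s,s')$ be the kernel of the orthogonal projection in $L^2(S)$ onto functions that are polynomials of degree less than $\beta$ on each state cell. Put $K(s,s')=\Pi([s],s')$ and

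$$k_{t,i}(x)=v\,\omega_i\,\psi(x)^\top\Lambda_t^{-1}\psi(x_i),\qquad\hat P_t(x,s)=\sum_{i<t}k_{t,i}(x)K(s,s_i').$$

At level $0$, also put $\hat r_t(x)=\sum_{i<t}k_{t,i}(x)R_i$. We write $b_{t,j}$ and $\hat P_{t,j}$ when the level matters. All of these are step functions.

**Lemma 2.** *There is a constant $C_1\ge1$ such that, with $B=C_1\ell$, the following holds with probability at least $1-\delta/2$, however the policies are chosen. For all $t\le T$, all $j$, and all measures $\mu\ge0$ carried by $\{b_{t,j}\le1\}$ with $\rho_\mu\le LH$,*

$$\|(\hat P_{t,j}-P)^*\mu\|_{(j)}\le B\big(\tau_j+\langle\mu,b_{t,j}\rangle\big).$$

*For $j=0$, the same bound holds for $|\langle\mu,\hat r_t-r\rangle|$.*

The bound is uniform over all source measures and all destination sets, at only logarithmic cost. There are $\exp(\tilde O(h^{-d}))$ relevant choices of each. The density bound spreads $\mu$ over $h^{-d}$ state cells, and averaging over these cells pays for the union bound.

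### 4.3 The Algorithm

Fix an episode and drop $t$. Put

$$\kappa=\frac1{16BH},\qquad B'=(1+LH)(4B+L/\kappa)\le C\ell.$$

Let $U_j=\{b_j>\kappa\}$ be the uncertain set at level $j$, and let $\mu|_j$ be the restriction of $\mu$ to its complement. Define three affine functionals:

$$\begin{aligned}
\mathrm{tol}_j(\mu)&=B\big(\tau_j+\langle\mu|_j,b_j\rangle\big),\\
E_j(\mu)&=B'\big(\tau_j+\langle\mu,\min\{1,b_j\}\rangle\big),\\
\hat J(\mu)&=\langle\mu|_0,\hat r\rangle+\mu(U_0)+2\,\mathrm{tol}_0(\mu).
\end{aligned}$$

The *plausible set* $\mathcal D_t$ consists of the step densities $\mu\ge0$ on $X$ that have mass $H$, satisfy $\rho_\mu\le LH$, and pass the following test at every level $j$. There is a step function $\nu_j$ on $S$ such that

$$0\le\nu_j\le L\mu(U_j),\qquad\big\|\rho_\mu-\phi([\cdot])-\gamma\hat P_j^*(\mu|_j)-\gamma\nu_j\big\|_{(j)}\le2\,\mathrm{tol}_j(\mu). \tag{6}$$

Here $\nu_j$ stands for the inflow from uncertain pairs. The set $\mathcal D_t$ is convex and compact. Each $\mu\in\mathcal D_t$ defines a policy $\pi_\mu=\mu/\rho_\mu$, taken to be uniform where $\rho_\mu=0$.

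**Lemma 3.** *If $C_1$ is large enough, the following hold on the event of Lemma 2, for all $t$ and $j$.*

1. *For any policy $\pi$, let $\tilde\mu^\pi$ be the average of $\mu^\pi$ over fine cells. Then $\tilde\mu^\pi\in\mathcal D_t$, $\hat J(\tilde\mu^\pi)\ge J(\pi)$, and $\sup|\rho_{\tilde\mu^\pi}-\rho^\pi|\le B\tau_0$.*
2. *For $\mu\in\mathcal D_t$ and $\pi=\pi_\mu$, we have $\|\rho^\pi-\rho_\mu\|_{(j)}\le E_j(\mu)$ and $\hat J(\mu)\le J(\pi)+2E_0(\mu)$.*
3. *For $\mu\in\mathcal D_t$ and $\pi=\pi_\mu$, we have $E_j(\mu)\le E_j(\mu^\pi)+2B'E_0(\mu^\pi)$.*

Part 2 certifies a policy before it is run. Part 3 shows that the planner cannot inflate its tolerance by placing mass on uncertain pairs that its policy would never lead it to explore.

**Lemma 4.** *There is a constant $C_2$ such that, with probability at least $1-\delta/2$ and however the policies are chosen,*
$$\sum_{t\le T}E_{t,j}(\mu^{\pi_t})\le C_2\ell^2T\tau_j\quad\text{for all }j.$$

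> **Algorithm 1: Multiscale DCRL**
>
> **Safe mode.** The inputs are problem (2), $\pi_0$ and $\zeta$. Set $j=j(v)$ and $T_0=\lceil4C_2\ell^2T\tau_j/\zeta\rceil$. For $t\le T_0$, run $\pi_0$. For $t>T_0$, run $\pi_{\mu_t}$, where $\mu_t$ solves
> $$\max_{\mu\in\mathcal D_t}\ \hat J_t(\mu)+\frac{4H}{\zeta}E_{t,j}(\mu)\quad\text{s.t.}\quad\langle f,\rho_\mu\rangle+E_{t,j}(\mu)\le\eta_f\ \ (f\in\mathcal W). \tag{7}$$
>
> **Baseline-free mode.** The inputs are $\rho_{\min}$ and $\rho_{\max}$. In every episode run $\pi_{\mu_t}$, where $\mu_t$ solves
> $$\max_{\mu\in\mathcal D_t}\ \hat J_t(\mu)\quad\text{s.t.}\quad\rho_{\min}-B\tau_0\le\rho_\mu\le\rho_{\max}+B\tau_0. \tag{8}$$
>
> In both modes, update every level after each episode and break ties lexicographically. If the program is infeasible, run $\pi_0$ in safe mode and the uniform policy otherwise.

### 4.4 Guarantees During Training

**Theorem 1.** *Under Assumption 1, consider a problem of resolution $v\in[0,1]$ with a baseline of slack $\zeta$. With probability at least $1-\delta$, every policy run in safe mode satisfies every constraint, and*

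$$\mathrm{Reg}_T\le C\ell^3\,\frac{T\,\varepsilon_T(v)}{\zeta}.$$

*In particular, for DCRL we have $\rho_{\min}(s)\le\rho^{\pi_t}(s)\le\rho_{\max}(s)$ for all $s$ and $t$, with regret at most $C\ell^3T^{1-\beta/(2\beta+D+d)}/\zeta$.*

Some specifications have no slack, such as a density of zero on a forbidden region. For these we measure the violation

$$\mathrm{viol}^\pi=(\rho^\pi-\rho_{\max})_++(\rho_{\min}-\rho^\pi)_+ .$$

For $p\in[1,\infty]$, define

$$\alpha_p=\min\Big\{\frac{\beta}{2\beta+D},\ \frac{\beta+d/p}{2\beta+D+d}\Big\}.$$

The two terms agree at $p=2+D/\beta$. On $[v_T,1]$ the function $v^{1/p}\varepsilon_T(v)$ is a multiple of a power of $v$. Comparing the endpoints gives

$$\max_{v_T\le v\le1}v^{1/p}\varepsilon_T(v)=T^{-\alpha_p}. \tag{9}$$

**Theorem 2.** *Under Assumption 1, suppose that $\rho_{\min}$ and $\rho_{\max}$ are measurable and that some policy is feasible. With probability at least $1-\delta$, the baseline-free mode satisfies $\mathrm{Reg}_T\le C\ell^3T\varepsilon_T(1)$ and, simultaneously for all $v\in[0,1]$ and $p\in[1,\infty]$,*

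$$\sum_{t\le T}\|\mathrm{viol}^{\pi_t}\|_{[v]}\le C\ell^3\,T\varepsilon_T(v),\qquad\sum_{t\le T}\|\mathrm{viol}^{\pi_t}\|_p\le C\ell^4\,T^{1-\alpha_p}.$$

**Remark 1.** These sums allow no cancellation between states or episodes. The first bound also shows that the episode-averaged violation exceeds a level $u$ only on a set of volume $\tilde O(1/(Tu^{2+D/\beta}))$. This power-law tail explains where the phase transition occurs.

**Remark 2.** Safe mode also yields a final policy. Among the episodes $t>T_0$, choose the one that minimizes the computable right side of (17) below. If $T_0>T/2$, choose $\pi_0$. On the event of Theorem 1, this policy is feasible and has suboptimality at most $C\ell^3\varepsilon_T(v)/\zeta$.

### 4.5 Computational Approaches

**Residual norms.** For $v>0$, the formula of Rockafellar and Uryasev (2000) gives

$$\|e\|_{[v]}=\min_{y\ge0}\Big\{y+\frac1v\int(|e|-y)_+\Big\}.$$

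The residual in (6) is a step function, so (6) becomes a finite system of linear inequalities in auxiliary variables.

**Density bounds.** Pointwise constraints reduce to two inequalities per fine cell, given the infimum of $\rho_{\max}$ and the supremum of $\rho_{\min}$ on that cell. For DCRL, (7) and (8) are therefore linear programs with $O(T^{D/\min(\beta,1)}\log T)$ variables and constraints.

## 5 Matching Lower Bounds

The lower bounds allow a stronger learner. A *simulator learner* adaptively samples $P(x,\cdot)$ at points $x$ of its choice, makes at most $HT$ queries in expectation, and outputs a policy $\hat\pi$. Each policy $\pi_t$ of an online learner is such an output.

**Theorem 3.** *There are constants $c,\zeta_0>0$ for which the following statements hold. In each, the expectation includes a uniform draw from a finite family of MDPs satisfying Assumption 1. The members of a family share their known reward, initial density, constraints and baseline.*

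1. *For every $v\in[0,1]$ and $\zeta\in(0,\zeta_0]$, there is a family of resolution $v$ and slack $\zeta$ with the following property. Any simulator learner whose output is feasible with probability at least $7/8$ in each member has*
$$\mathbb E\,(J^\star-J(\hat\pi))_+\ge c\min\{1,\ \varepsilon_T(v)/\zeta\}.$$
*For $v=0$ the constraint is a constant cap $\rho_{\max}$. For $v>0$ it is a single inequality.*

2. *For every $p\in[1,\infty]$, there is a family with a constant cap and slack $\zeta_0$ on which every simulator learner has*
$$\mathbb E\big[(J^\star-J(\hat\pi))_++\|\mathrm{viol}^{\hat\pi}\|_p\big]\ge c\,T^{-\alpha_p}.$$
*For every $v$, the same holds with $\|\cdot\|_{[v]}$ and $\varepsilon_T(v)$ in place of $\|\cdot\|_p$ and $T^{-\alpha_p}$.*

Summing over episodes gives cumulative lower bounds that are $T$ times larger. Together with Theorems 1 and 2 at $\delta=1/(8T)$, this proves Table 1.

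In the hard family, each cell of a large region has one hidden action that sends slightly less traffic to a small destination. To earn full reward while respecting the cap, the learner must find that action in every cell. It learns which action this is only from the few transitions that land at the destination.

**Remark 3.** Qin et al. (2021, Remark 4) attribute the difficulty of DCRL to the number of constraints. Statistically, the cause is their resolution. One constraint of resolution $v_T$ is as hard as the full pointwise family, while infinitely many constraints of resolution $1$ cost no more than one.

**Remark 4.** Some uniform smoothness in the next state is necessary. If we require only that $P(\cdot,s')\in\Sigma(\beta,L)$ for each $s'$, then the construction in Appendix A.8 is valid with $\bar v=1/T$. Every learner that respects the cap then has regret at least $cT$.

## 6 Conclusion and Future Works

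With smooth stochastic dynamics and a strictly feasible baseline, density constraints can be enforced throughout training. Enforcing them pointwise raises the effective dimension from $D$ to $D+d$. Charging violations in $L^p$ leaves the exponent unchanged exactly when $p\le2+D/\beta$.

Assumption 1 excludes deterministic dynamics and requires known smoothness. We have not optimized the logarithms or the dependence on $H$, and the linear programs are large in high dimension. It remains open whether a model-free reward-shaping method can attain the same rates.

## A Proofs of Statements and Theorems

### A.1 Proof of Lemma 1

Put $\Delta=\rho^\pi-\rho$. By (1), at every point,
$$\Delta=\gamma P^*(\Delta\otimes\pi)-e.$$
The function $P^*(\Delta\otimes\pi)$ has $L^1$ norm at most $\|\Delta\|_1$ and supremum norm at most $L\|\Delta\|_1$. The first bound gives $\|\Delta\|_1\le H\|e\|_1$. The second then gives $|\Delta|\le|e|+LH\|e\|_1$. The claim follows from $\|1\|_{[v]}=1$ and $\|e\|_1\le\|e\|_{[v]}$. ∎

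### A.2 Properties of the Regression Weights

Fix a level. For every data sequence, every $t\le T$, every $x$ and every $F\in\Sigma(\beta,L)$ on $X$, we claim that

$$\sum_{i\le T}\min\{1,b_i(x_i)\}\le C\ell T\tau, \tag{10}$$

$$\sum_{i<t}k_{t,i}(x)^2\le v\tau\,b_t(x),\qquad|k_{t,i}(x)|\le v\tau\sqrt{b_t(x)}, \tag{11}$$

$$\Big|\sum_{i<t}k_{t,i}(x)F(x_i)-F(x)\Big|\le C\sqrt\ell\,\big(\tau+b_t(x)\big). \tag{12}$$

The matrix $\Lambda_t$ is block diagonal and nondecreasing in $t$. Hence $b_t(x)$ is nonincreasing in $t$, and $k_{t,i}(x)=0$ unless $x_i$ and $x$ share a block.

*Proof of (10).* Call sample $i$ retained if $\omega_i>0$. A retained sample multiplies the determinant of its block by $1+v\tau\min\{1,b_i(x_i)\}$. This determinant never exceeds $(1+T)^q$. Since $\log(1+y)\ge y/2$ on $[0,1]$, in each block

$$v\tau\sum_{i\text{ retained}}\min\{1,b_i(x_i)\}\le C\ell. \tag{13}$$

By (4), there are at most $CTv\tau^2$ blocks. Each discarded sample contributes at most $\tau$. This proves (10).

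Each term of the sum in (13) is at least $\tau$. So each block retains at most $C\ell/(v\tau^2)$ samples.

*Proof of (11).* Write $\psi=\psi(x)$. Since $\omega_i^2\le\omega_i$,
$$\sum_ik_{t,i}(x)^2\le v\,\psi^\top\Lambda_t^{-1}(\Lambda_t-I)\Lambda_t^{-1}\psi\le v\tau\,b_t(x).$$
Cauchy–Schwarz and $b_t(x_i)\le b_i(x_i)$ give
$$|k_{t,i}(x)|\le v\tau\sqrt{b_t(x)}\;\omega_i\sqrt{b_i(x_i)},$$
and $\omega_i\sqrt{b_i(x_i)}\le1$.

*Proof of (12).* By Taylor's theorem and $1/T\le C\tau$, there is a vector $\vartheta$, supported on the block of $x$, with $\|\vartheta\|\le C$ and $|F-\vartheta^\top\psi(\cdot)|\le C\tau$ on that block. For the polynomial part,
$$\Big|\sum_ik_{t,i}(x)\,\vartheta^\top\psi(x_i)-\vartheta^\top\psi\Big|=|\psi^\top\Lambda_t^{-1}\vartheta|\le C\sqrt{\tau b_t(x)}.$$
The count of retained samples and (11) give $\sum_i|k_{t,i}(x)|\le C\sqrt{\ell\,b_t(x)/\tau}$. The Taylor remainder therefore contributes at most $C\tau+C\sqrt{\ell\tau b_t(x)}$. Finally, $\sqrt{\tau b}\le\tau+b$. ∎

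### A.3 Proof of Lemma 2

Fix a level. The kernel $K(s,s')$ vanishes unless $s$ and $s'$ share a state cell, and $|K|\le Ch^{-d}$ by rescaling to the unit cube. The projection reproduces polynomials of degree less than $\beta$. Hence, for every $F\in\Sigma(\beta,L)$ on $S$,

$$\sup_s\Big|\int K(s,s')F(s')\,ds'-F(s)\Big|\le C\tau. \tag{14}$$

Let $\mathcal G$ be the set of piecewise polynomials $g$ in the range of $\Pi$ with $\sup|g|\le1$ and $\|g\|_1\le v$. Put
$$Pg(x)=\int P(x,s')g(s')\,ds',\qquad\xi_i(g)=g(s_i')-Pg(x_i).$$
Then $Pg/v\in\Sigma(\beta,L)$. Given the earlier episodes and $x_i$, the variable $\xi_i(g)$ has mean zero, absolute value at most $2$, and variance at most $Lv$.

**Step 1: a uniform martingale bound.** Let $\Theta$ be the set of vectors that, above each state cell, are nonzero on at most one block and have norm at most $1/\tau$ on that block. For $\theta\in\Theta$, let $u_i(\theta)$ be $\omega_i\theta^\top\psi(x_i)$ clipped to $[-1,1]$. For fixed $\theta$, this is determined by the earlier episodes and $x_i$.

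Fix $(\theta,g)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process
$$\exp\Big(\tfrac12\sum_{i<t}u_i\xi_i-\tfrac{Lv}4\sum_{i<t}u_i^2\Big)$$
is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $e^y$ with probability at most $e^{-y}$.

The set $\mathcal G$ lies in the supremum-norm unit ball of a space of dimension at most $Ch^{-d}$. It therefore contains a $1/T$-net of log-cardinality at most $C\ell h^{-d}$. The same holds for $\Theta$ in the maximum block norm. Indeed, above each of the $h^{-d}$ state cells, we choose one of at most $Ch^{-m}$ blocks and one of at most $(1+2T/\tau)^q$ vectors.

Passing to net points changes each $u_i$ by at most $1/T$ and each $\xi_i$ by at most $2/T$. A union bound over both nets and all levels shows that, with probability at least $1-\delta/4$,

$$\sum_{i<t}u_i(\theta)\xi_i(g)\le\frac{Lv}2\sum_{i<t}u_i(\theta)^2+C\ell h^{-d}\quad\text{for all }t\le T,\ \theta\in\Theta,\ g\in\mathcal G. \tag{15}$$

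**Step 2: averaging over state cells.** Fix $t$ and $g$, and put
$$Z(x)=\frac1v\sum_{i<t}k_{t,i}(x)\xi_i(g)-\frac L2\,b_t(x).$$
Let $\mathcal X$ be any set of points in $\{b_t\le1\}$ with at most one point above each state cell. The vector $\theta=\tau^{-1}\Lambda_t^{-1}\sum_{x\in\mathcal X}\psi(x)$ belongs to $\Theta$, and
$$\omega_i\theta^\top\psi(x_i)=\frac1{v\tau}\sum_{x\in\mathcal X}k_{t,i}(x).$$
At most one term on the right is nonzero. By (11), no clipping occurs and
$$\sum_iu_i(\theta)^2\le\frac1{v\tau}\sum_{x\in\mathcal X}b_t(x).$$
Multiplying (15) by $\tau$ gives $\sum_{x\in\mathcal X}Z(x)\le C\ell\tau h^{-d}$.

Above each state cell, choose a maximizer of the step function $Z$ on $\{b_t\le1\}$, and omit the cell if $Z$ has no positive value there. The measure $\mu$ has mass at most $LHh^d$ above each cell. Therefore

$$\langle\mu,Z\rangle\le C\ell\tau. \tag{16}$$

**Step 3: passing to test functions.** Take $f\in\mathcal T_{v_j}$ if $j<N$, and $f\in\mathcal T_0$ if $j=N$. Put $g_f(s')=\langle f,K(\cdot,s')\rangle$. For a constant $C_0$,
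$$\|g_f\|_1\le C_0,\qquad\sup|g_f|\le C_0/v.$$
For $j<N$, the second bound uses $\|f\|_\infty\le1/v$. For $j=N$, it uses $v_N\le Ch_N^d$. Hence $g=vg_f/C_0$ lies in $\mathcal G$.

Apply (12) to $Pg/v$ and (14) to $P(x,\cdot)$. This gives
$$\langle f,\hat P_t(x,\cdot)-P(x,\cdot)\rangle\le\frac{C_0}v\sum_{i<t}k_{t,i}(x)\xi_i(g)+C\sqrt\ell\,\big(\tau+b_t(x)\big).$$
Integrate against $\mu$, whose mass is at most $LH$, and use (16). Taking the supremum over $f$ proves the transition bound.

For rewards, repeat Steps 1 and 2 at level $0$, where $v=1$, with the two sequences $\xi_i=\pm(R_i-r(x_i))$ and failure probability $\delta/4$. Then apply (12) to $r$. ∎

### A.4 Proof of Lemma 3

The rounding errors below are at most $C/T$, with $C$ independent of $B$. By (4), we may enlarge $C_1$ so that they are at most $B\tau_0$. The definitions of $U_j$ and $B'$ also give, for every $\mu\ge0$,

$$4\,\mathrm{tol}_j(\mu)+L\mu(U_j)\le\frac{E_j(\mu)}{1+LH}. \tag{$*$}$$

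**Part 1.** Write $\tilde\mu=\tilde\mu^\pi$. It has mass $H$, and $\rho_{\tilde\mu}\le LH$. By smoothness, the three quantities
$$\sup|\rho_{\tilde\mu}-\rho^\pi|,\qquad\sup|P^*\tilde\mu-P^*\mu^\pi|,\qquad|\langle\tilde\mu,r\rangle-J(\pi)|$$
are at most $C/T$.

Choose $\nu_j(s)=P^*(\tilde\mu\mathbf 1_{U_j})([s])$, which lies in $[0,L\tilde\mu(U_j)]$. By (1), the residual in (6) equals $\gamma(P-\hat P_j)^*(\tilde\mu|_j)$ up to a uniform error $C/T\le\mathrm{tol}_j(\tilde\mu)$. Lemma 2 now gives (6).

Lemma 2 and $r\le1$ also give $\hat J(\tilde\mu)\ge\langle\tilde\mu,r\rangle+\mathrm{tol}_0(\tilde\mu)\ge J(\pi)$.

**Part 2.** Put
$$e_j=\rho_\mu-\phi-\gamma P^*(\mu|_j)-\gamma\nu_j.$$
By (6), Lemma 2 and the rounding of $\phi$, we have $\|e_j\|_{(j)}\le4\,\mathrm{tol}_j(\mu)$. The true residual is
$$\rho_\mu-\phi-\gamma P^*\mu=e_j+\gamma\big(\nu_j-P^*(\mu\mathbf 1_{U_j})\big).$$
Both functions in the last bracket take values in $[0,L\mu(U_j)]$. Lemma 1 and $(*)$ therefore give $\|\rho^\pi-\rho_\mu\|_{(j)}\le E_j(\mu)$.

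Put $\Delta=\rho^\pi-\rho_\mu$, so that $\mu^\pi-\mu=\Delta\otimes\pi$. Then $\langle\mu,r\rangle\le J(\pi)+\|\Delta\|_1\le J(\pi)+E_0(\mu)$. By Lemma 2 and $(*)$,
$$\hat J(\mu)\le\langle\mu,r\rangle+\mu(U_0)+3\,\mathrm{tol}_0(\mu)\le J(\pi)+2E_0(\mu).$$

**Part 3.** From (1) and the definition of $e_0$,
$$\Delta=\gamma P^*(\mu^\pi\mathbf 1_{U_0})+\gamma P^*\big((\Delta\otimes\pi)|_0\big)-\gamma\nu_0-e_0.$$
Since $\nu_0\ge0$, taking positive parts and integrating gives
$$\|\Delta_+\|_1\le\mu^\pi(U_0)+\gamma\|\Delta_+\|_1+4\,\mathrm{tol}_0(\mu).$$
Both densities have mass $H$, so $\|\Delta\|_1=2\|\Delta_+\|_1$. Hence
$$\|\Delta\|_1\le2H\mu^\pi(U_0)+8H\,\mathrm{tol}_0(\mu).$$

Outside $U_0$ we have $b_0\le\kappa$, so $\mathrm{tol}_0(\mu)\le\mathrm{tol}_0(\mu^\pi)+B\kappa\|\Delta\|_1$. Since $8HB\kappa=1/2$, the last term can be absorbed. Using $(*)$ and $L\ge2$,
$$\|\Delta\|_1\le4H\big(\mu^\pi(U_0)+4\,\mathrm{tol}_0(\mu^\pi)\big)\le2E_0(\mu^\pi).$$
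Finally, $E_j(\mu)\le E_j(\mu^\pi)+B'\|\Delta\|_1$. ∎

### A.5 Proof of Lemma 4

Fix $j$ and let $Y_t=\min\{1,b_{t,j}(x_t)\}$. Its conditional mean given the earlier episodes is
$$\bar Y_t=\langle\mu^{\pi_t},\min\{1,b_{t,j}\}\rangle/H.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_t(\bar Y_t/2-Y_t)$ is a supermartingale. With probability at least $1-\delta/(2N+2)$,
$$\sum_t\bar Y_t\le2\sum_tY_t+2\log\frac{2N+2}\delta\le C\ell T\tau_j,$$
by (10) and $T\tau_j\ge c$. Take a union bound over $j$ and use $B'\le C\ell$. ∎

### A.6 Proof of Theorem 1

Work on the events of Lemmas 2 and 4, and let $j=j(v)$. The baseline episodes are feasible and contribute at most $HT_0\le C\ell^2T\tau_j/\zeta$ to the regret.

Fix $t>T_0$ and write $E=E_{t,j}$. The quantity $E_{i,j}(\mu^{\pi_0})$ is nonincreasing in $i$, so Lemma 4 gives
$$E(\mu^{\pi_0})\le\frac1{T_0}\sum_{i\le T_0}E_{i,j}(\mu^{\pi_0})\le\frac\zeta4.$$
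Since $b_{t,j}$ is a step function, $E(\tilde\mu^\pi)=E(\mu^\pi)\ge B\tau_0$ for every policy $\pi$.

**Optimism.** Let $\pi$ be any feasible policy. Choose $\lambda\in(0,1)$ with $\lambda\zeta=4(1-\lambda)E(\mu^\pi)$, and put
$$\mu=(1-\lambda)\tilde\mu^\pi+\lambda\tilde\mu^{\pi_0}.$$
By Lemma 3(1) and convexity, $\mu\in\mathcal D_t$. For every $f\in\mathcal W$,
$$\langle f,\rho_\mu\rangle+E(\mu)\le\eta_f+2(1-\lambda)E(\mu^\pi)+\lambda\big(2E(\mu^{\pi_0})-\zeta\big)\le\eta_f.$$
Thus $\mu$ is feasible for (7). Its objective value is at least
$$(1-\lambda)J(\pi)+\frac{4H}\zeta(1-\lambda)E(\mu^\pi)=(1-\lambda)J(\pi)+\lambda H\ge J(\pi).$$
Take the supremum over $\pi$ and apply Lemma 3(2):

$$J^\star-J(\pi_t)\le2E_{t,0}(\mu_t)+\frac{4H}\zeta E_{t,j}(\mu_t). \tag{17}$$

**Feasibility.** By (5) and Lemma 3(2), for every $f\in\mathcal W$,
$$\langle f,\rho^{\pi_t}\rangle\le\langle f,\rho_{\mu_t}\rangle+E(\mu_t)\le\eta_f.$$

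**Summation.** Lemma 3(3), Lemma 4 and $\tau_0\le\tau_{j'}$ show that, at every level $j'$,

$$\sum_tE_{t,j'}(\mu_t)\le C\ell^3T\tau_{j'}, \tag{18}$$

where the sum is over the episodes in which $\pi_t=\pi_{\mu_t}$. Summing (17) and using (5) completes the proof. ∎

### A.7 Proof of Theorem 2

Work on the same two events. By Lemma 3(1), $\tilde\mu^\pi$ is feasible for (8) whenever $\pi$ is feasible. Hence
$$J^\star\le\hat J_t(\mu_t)\le J(\pi_t)+2E_{t,0}(\mu_t).$$
The derivation of (18) applies unchanged and gives the regret bound.

The constraint in (8) implies $\mathrm{viol}^{\pi_t}\le|\rho^{\pi_t}-\rho_{\mu_t}|+B\tau_0$. Therefore $\|\mathrm{viol}^{\pi_t}\|_{(j)}\le2E_{t,j}(\mu_t)$, and (18) gives

$$\sum_t\|\mathrm{viol}^{\pi_t}\|_{(j)}\le C\ell^3T\tau_j\quad\text{for all }j. \tag{19}$$

With (5), this proves the bound for every $v$.

For the $L^p$ bound, consider the decreasing rearrangement of $|e|$ on $[0,1]$, for any bounded $e$. For $1\le j<N$, it is at most $\|e\|_{(j)}$ on $[v_j,v_{j-1}]$, an interval of length $v_j$. It is at most $\|e\|_{(N)}$ on $[0,v_{N-1}]$, an interval of length at most $2v_N$. So
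$$\|e\|_p\le2\sum_{j=1}^Nv_j^{1/p}\,\|e\|_{(j)}.$$
Apply this to each $\mathrm{viol}^{\pi_t}$. Then use (19), $\tau_j\le\varepsilon_T(v_j)$, (9) and $N\le C\ell$. ∎

### A.8 Proof of Theorem 3

**Construction.** Let $\bar v=\max\{v,v_T\}$ and $n=1+\lceil(T\bar v)^{1/(2\beta+D)}\rceil$. Then

$$n\ge2,\qquad n\ge\bar v^{-1/d},\qquad n^{2\beta+D}\ge T\bar v,\qquad n^{-\beta}\ge c\,\varepsilon_T(v). \tag{20}$$

Fix a smooth $w:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. For a cube $Q$, let $w_Q$ be the tensor power of $w$ rescaled to $Q$. Put $G_Q=w_{Q^+}-w_{Q^-}$, where $Q^+$ and $Q^-$ are two of the $2^d$ subcubes of half the side. Then $\int G_Q=0$ and $|G_Q|\le1$, and $G_Q=1$ on a cube with a quarter of the side of $Q$.

Let $G_0=G_{[0,1/2]^d}$. Inside the cube of side $1/8$ on which $G_0=1$, choose a cube $Q$ of side $\bar v^{1/d}/8$, and let $G=G_Q$. Then $\int G^2\le\bar v$, and $G=G_0=1$ on a cube $Q_1$ of volume $32^{-d}\bar v$.

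Partition $[1/2,1]^d$ into $n^d$ equal cubes $I$. Put $\bar F=\sum_I\int w_I$, which lies in $[4^{-d},1]$. Define functions $\chi$ and $y_1,\dots,y_{n_A}$ on $A$ as follows.

- If $m\ge1$, let $\chi:A\to[0,1]$ be a fixed smooth function with $\chi(0)=0$ and $\chi=1$ on $[1/2,1]^m$. Let the $y_i$ be the bumps on the $n_A=n^m$ equal subcubes of $[1/2,1]^m$.
- If $A$ is finite, let $y_1,y_2$ be the indicators of two actions. Put $n_A=2$ and $\chi=y_1+y_2$.

In both cases $n_A\ge\max\{2,n^m\}$ and $\sum_iy_i\le1$.

For $z=(z_I)\in\{1,\dots,n_A\}^{n^d}$, put $F_z(s,a)=\sum_Iw_I(s)\,y_{z_I}(a)$ and

$$P_z(s,a,s')=1+\lambda\chi(a)G_0(s')+\tau\big(\bar F-F_z(s,a)\big)G(s'),$$

where
$$\lambda=\frac{2\cdot32^d\,\zeta}{\gamma H},\qquad\tau=\min\{\lambda/2,\ c_1n^{-\beta}\}.$$
Take $\phi\equiv1$, the deterministic reward $r=c_0\chi(a)$, and the constant cap $\rho_{\max}=H+\gamma H\lambda$.

Each $P_z(x,\cdot)$ integrates to one. Since $n\ge\bar v^{-1/d}$, the derivatives of order $k$ of $(\bar F-F_z)G$ are $O(n^k)$. Its $\beta$-Hölder norm is therefore $O(n^\beta)$. This is the only use of $n\ge\bar v^{-1/d}$. For small enough constants $c_0,c_1,\zeta_0$, Assumption 1 holds and $P_z\ge1/2$.

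For $v=0$, impose $\rho^\pi\le\rho_{\max}$ everywhere. For $v>0$, impose the single constraint with $f=\mathbf 1_{Q_1}/\bar v\in\mathcal T_v$ and $\eta_f=32^{-d}\rho_{\max}$.

**The density of a policy.** The functions $G_0$ and $G$ vanish on $[1/2,1]^d$. By (1), $\rho^\pi=1+\gamma H=H$ there, for every policy. Define

$$Y_{I,i}(\pi)=\frac{\int w_I(s)\int y_i(a)\,\pi(da|s)\,ds}{\int w_I},\qquad Y_z(\pi)=n^{-d}\sum_IY_{I,z_I}(\pi).$$

Then $\sum_iY_{I,i}\le1$ and $\langle\mu^\pi,F_z\rangle=H\bar F\,Y_z(\pi)$. Equation (1) becomes

$$\rho^\pi=H+\gamma\lambda\langle\mu^\pi,\chi\rangle\,G_0+\gamma H\bar F\tau\big(1-Y_z(\pi)\big)\,G.$$

Consider a policy that always has $\chi(a)=1$, and has $y_{z_I}(a)=1$ on each cube $I$. It respects the cap everywhere and earns the largest possible return, so $J^\star=c_0H$.

A policy that always plays a fixed action with $\chi(a)=0$ has
$$\rho^\pi\le H+\gamma H\lambda/2=\rho_{\max}-32^d\zeta.$$
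It is a baseline with slack $\zeta$ for either form of the constraint.

Write $\mathrm{gap}(\pi)=J^\star-J(\pi)$, which is nonnegative for every policy. On $Q_1$ we obtain the exact identity

$$\rho^\pi-\rho_{\max}=\gamma H\bar F\tau\big(1-Y_z(\pi)\big)-\frac{\gamma\lambda}{c_0}\,\mathrm{gap}(\pi). \tag{21}$$

**The hidden actions cannot be found.** For uniform $z$, we show that every simulator learner satisfies

$$\mathbb E\,Y_z(\hat\pi)\le3/4. \tag{22}$$

Let $N_I$ count the queries whose state lies in $I$, and put $n_0=8HTn^{-d}$. By Markov's inequality,
$$n^{-d}\sum_I\Pr(N_I>n_0)\le1/8.$$

Fix $I$ and all the other coordinates of $z$. Modify the learner so that it aborts just before $N_I$ would exceed $n_0$. Set every $Y_{I,i}$ to zero if it aborts or never stops. Let $\mathbb P_i$ be the law of its transcript when $z_I=i$. Let $\mathbb P_0$ be the law when the term for $I$ is removed from $F_z$, with $\bar F$ unchanged.

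KL divergence is bounded by $\chi^2$ divergence, and $P_z\ge1/2$. So a query at $(s,a)$ contributes at most $2\tau^2\bar v\,y_i(a)\,\mathbf 1\{s\in I\}$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$. The chain rule and (20) give

$$\frac1{n_A}\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{2\tau^2\bar v\,n_0}{n_A}\le16Hc_1^2\,T\bar v\,n^{-2\beta-D}\le16Hc_1^2.$$

Choose $c_1$ so that $\sqrt{8H}\,c_1\le1/8$. By the inequalities of Pinsker and Jensen,

$$\frac1{n_A}\sum_i\mathbb E_iY_{I,i}\le\frac1{n_A}\,\mathbb E_0\sum_iY_{I,i}+\frac18\le\frac58.$$

Average over $I$ and the other coordinates. Undoing the modification adds at most $1/8$, which proves (22).

**Part 1.** The density $\rho^{\hat\pi}$ is constant on $Q_1$. Under either form of the constraint, feasibility therefore makes the left side of (21) nonpositive. On that event,
$$\mathrm{gap}(\hat\pi)\ge c_0H\bar F\,\frac\tau\lambda\,\big(1-Y_z(\hat\pi)\big).$$
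By (22),
$$\mathbb E\big[(1-Y_z(\hat\pi))\,\mathbf 1\{\hat\pi\text{ feasible}\}\big]\ge\tfrac14-\tfrac18=\tfrac18.$$
Hence $\mathbb E\,\mathrm{gap}(\hat\pi)\ge c\,\tau/\lambda\ge c\min\{1,\varepsilon_T(v)/\zeta\}$.

**Part 2.** For any $v$, use the same MDPs with the constant cap and $\zeta=\zeta_0$. Then $\tau\ge c\,\varepsilon_T(v)$. Let $V$ be the constant value of $\mathrm{viol}^{\hat\pi}$ on $Q_1$. By (21) and (22),
$$\mathbb E\big[\mathrm{gap}(\hat\pi)+V\big]\ge c\,\varepsilon_T(v).$$

Testing against $\mathbf 1_{Q_1}/\bar v$ gives $\|\mathrm{viol}^{\hat\pi}\|_{[v]}\ge32^{-d}V$, which proves the claim for $\|\cdot\|_{[v]}$.

Also $\|\mathrm{viol}^{\hat\pi}\|_p\ge32^{-d}\bar v^{1/p}V$, so
$$\mathbb E\big[\mathrm{gap}(\hat\pi)+\|\mathrm{viol}^{\hat\pi}\|_p\big]\ge c\,\bar v^{1/p}\varepsilon_T(\bar v).$$
Choosing $v\in\{v_T,1\}$ to attain the maximum in (9) completes the proof. ∎
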